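# Newsvendor games: optimal dependence for convex transforms of Pearson demands

Claude

*Autonomous unpublished manuscript*

**Abstract** Outlets that pool inventory can lower its cost by changing the dependence among their demands while preserving each demand distribution. Burer and Dror solved this problem for normal demands and asked which other distributions admit such an analysis. We let each demand be an integrable, nondecreasing convex function of a reference variable. For Pearson references with bounded densities and finite means, we prove that an explicit bound on expected sales is attained for all such demands if and only if each reference is at least as right-skewed, in van Zwet's sense, as the negative of every other. One joint distribution then minimizes total demand in convex order. We obtain its cost, and an allocation that is stable even against coalitions that re-optimize their own dependence. For general smooth references, the criterion is the convexity of a single set. It is always necessary, and it is sufficient under a differential condition on all but one reference.

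**Keywords** Inventory centralization · Convex order · Joint mixability · Pearson distributions · Core

**Mathematics Subject Classification** 90B05 · 91A12 · 60E15

## 1 Introduction

The cost of a shared warehouse depends on the variability of total demand (Eppen 1979; Corbett and Rajaram 2006). Staggered promotions and ordering calendars can reduce this variability without changing the demand distribution of any outlet. Hartman and Dror (2003) posed the resulting optimization problem for normal demands. Burer and Dror (2010) solved it in closed form, allocated the optimal cost, and asked for which other distributions this can be done.

Outside the normal model, one must optimize over all joint distributions with the given marginals. Discrete versions are NP-hard (Coffman and Yannakakis 1984). For three or more marginals, a total that is smallest in convex order need not exist (Bernard et al. 2014).

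The main positive results come from risk aggregation. Wang and Wang (2011, 2016) determined when marginals with monotone densities can have a constant sum, and also treated symmetric families. Jakobsons et al. (2016), extending Bernard et al. (2014), found the smallest total for unequal marginals with decreasing densities. Their computations suggested that their bound is sharp more widely. The related convolution bounds (Blanchet et al. 2025; Liu et al. 2025) are likewise known to be sharp mainly under monotonicity or mutual exclusivity. For lognormal marginals, Abou Daya et al. (2026) give tight numerical brackets. Demand densities typically rise and then fall, and the mixability of such densities is among the open problems of Wang (2015).

Our first aim is to identify the property of the marginals that makes the bound exact. We write each demand as a convex transform of a reference variable, and consider the region where the survival functions of the references sum to at most one. Exactness for all transforms forces this region to be convex. Under a differential condition on the references, convexity is also sufficient (Theorem 3.1).

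For Pearson references with bounded densities and finite means, this gives a complete criterion that can be checked two outlets at a time (Theorem 3.2). Uniform references recover the theory of decreasing densities. Other references cover normal, lognormal and gamma demands, Student demands with common degrees of freedom, and beta demands whose parameters satisfy simple inequalities.

Our second aim is to share the optimal cost. Burer and Dror assume that a departing coalition keeps the dependence chosen by the grand coalition. We let it choose its own. This game can have an empty core, but under our hypotheses it has an explicit core allocation (Theorem 4.1).

## 2 Elements of the model

Let $U=\{1,\dots,n\}$, with $n\ge2$. Outlet $i$ has demand $X_i$ with distribution function $F_i$, survival function $G_i=1-F_i$ and finite mean $\mu_i$. For a vector $v$, write $v(S)=\sum_{i\in S}v_i$. Total demand is $T=X(U)$.

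The unit holding and penalty costs are $h,p>0$, and $\kappa=p/(p+h)$. The usual newsvendor calculation gives the cost of a coalition $S$:
$$
c_X(S)=\min_t\ \mathbb E\big[h(t-X(S))_++p(X(S)-t)_+\big]
=p\Big(\mu(S)-\frac1\kappa\int_0^\kappa F_{X(S)}^{-1}(u)\,du\Big). \tag{1}
$$
Let $c^*(S)$ be the infimum of $c_X(S)$ over all joint distributions with the given marginals.

### 2.1 Optimizing centralized inventory costs

Fix a stock level $t$ and thresholds $a\in\mathbb R^n$ with $a(U)\le t$. Put
$$
L=t-a(U),\qquad b_i=a_i+L,\qquad Q_t(a)=a(U)+\sum_i\int_{a_i}^{b_i}G_i(x)\,dx .
$$
We call $[a_i,b_i]$ the *window* of outlet $i$. Also define
$$
M_i(v_i,w)=\frac1w\int_{1-v_i-w}^{1-v_i}F_i^{-1}(u)\,du,\qquad
\mathcal W(S)=\{(v,w)\in\mathbb R_+^S\times[\kappa,1]:v(S)\le1-w\}.
$$
The next two inequalities are forms of the dual bound of Embrechts and Puccetti (2006) and the quantile inequality of Embrechts et al. (2018).

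**Lemma 2.1** *Every joint distribution satisfies*
$$
\mathbb E\min(T,t)\le Q_t(a), \tag{2}
$$
$$
c_X(S)\ge p\sum_{i\in S}\big(\mu_i-M_i(v_i,w)\big)\qquad\text{for all }(v,w)\in\mathcal W(S). \tag{3}
$$

*Proof* Let $Y_i$ be the point of $[a_i,b_i]$ nearest to $X_i$, so that $\mathbb EY(U)=Q_t(a)$. If some $X_i\ge b_i$, then $Y(U)\ge t$. Otherwise $Y(U)\ge T$. This gives (2).

For (3), write $X_i=F_i^{-1}(V_i)$ with $V_i$ uniform. There is an event $E$ of probability $w$ on which $V_i\le1-v_i$ for all $i\in S$. Then $\mathbb E[X_i\mid E]\le M_i(v_i,w)$. Since $w\ge\kappa$, the quantile average in (1) is at most $\mathbb E[X(S)\mid E]$. □

If one joint distribution attains $\inf_aQ_t(a)$ for every $t$, then its total is smallest in convex order. It therefore minimizes every expected convex cost of total demand.

### 2.2 Allocating centralized inventory costs

An allocation $\pi\in\mathbb R^n$ is in the *core* of a cost game $c$ if $\pi(U)=c(U)$ and $\pi(S)\le c(S)$ for all $S$. Negative entries are allowed.

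The game $c_X$ always has a nonempty core (Müller et al. 2002), but $c^*$ need not. Suppose that each of three demands equals 0 or 1 with probability $1/2$. Every pair can reach cost zero, while the three together cannot, so the core is empty.

### 2.3 Comments on the demand distributions

A *reference* is a random variable $Z_i$ with finite mean and a positive, continuously differentiable density $\varphi_i$ on an interval $(l_i,r_i)$, which may be unbounded. Its distribution function is $\Phi_i$, and $\bar\Phi_i=1-\Phi_i$.

A *convex transform* of $Z_i$ is a variable distributed as $\psi_i(Z_i)$, with $\psi_i$ nondecreasing and convex. In the ordering of van Zwet (1964), it is at least as right-skewed as $Z_i$. Demands are *admissible* if each $X_i$ is an integrable convex transform of $Z_i$. The transforms may differ between outlets, so locations and scales are unrestricted.

As in Burer and Dror (2010), dependence can be changed freely. The results thus measure the most that coordination can achieve.

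## 3 Adjusting the dependence

The criterion concerns the set
$$
K=\Big\{z\in\prod_i(l_i,r_i):\ \sum_i\bar\Phi_i(z_i)\le1\Big\}.
$$
For sufficiency we use the following condition on a reference with density $\varphi$ on $(l,r)$.

**Assumption** *There is a polynomial $D$ of degree at most two, nonnegative on $\mathbb R$ and positive on $(l,r)$, such that $D\varphi'/\varphi$ is convex. If $r<\infty$, then $D(z)=(r-z)^2$, and both $\varphi$ and $(r-z)\varphi'/\varphi$ are bounded near $r$.*

**Theorem 3.1**

(a) *Suppose that $K$ is convex and that all references, with at most one exception, satisfy the Assumption. Then any admissible demands have a joint distribution $X^*$, with total $T^*$, such that*
$$
\mathbb E\min(T^*,t)=\inf_{a(U)\le t}Q_t(a)\qquad\text{for all }t. \tag{4}
$$
*Hence $T^*$ is smallest in convex order. Moreover, for all $h,p>0$,*
$$
c^*(U)=c_{X^*}(U)=p\max_{(v,w)\in\mathcal W(U)}\sum_i\big(\mu_i-M_i(v_i,w)\big). \tag{5}
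$$

(b) *Suppose that $K$ is not convex. Then, whether or not the Assumption holds, there are admissible demands and a level $t$ such that the supremum of $\mathbb E\min(T,t)$ over joint distributions is less than $\inf_aQ_t(a)$.*

By a *Pearson reference* we mean a Pearson law with bounded density and finite mean. Up to affine maps, including reflection, these are listed in Table 1.

**Table 1** Pearson references, with a polynomial $D$ that verifies the Assumption

| Law | Density, up to a constant | Parameters | $D(z)$ |
|---|---|---|---|
| Normal | $e^{-z^2/2}$ on $\mathbb R$ | | $1$ |
| Student and type IV | $(1+z^2)^{-k}e^{c\arctan z}$ on $\mathbb R$ | $k>1$ | $1+z^2$ |
| Gamma | $z^{\alpha-1}e^{-z}$ on $(0,\infty)$ | $\alpha\ge1$ | $1$ |
| Inverse gamma | $z^{-k}e^{-1/z}$ on $(0,\infty)$ | $k>2$ | $z^2$ |
| Beta prime | $z^{\alpha-1}(1+z)^{-\alpha-\beta}$ on $(0,\infty)$ | $\alpha\ge1,\ \beta>1$ | $(1+z)^2$ |
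| Beta | $z^{\alpha-1}(1-z)^{\beta-1}$ on $(0,1)$ | $\alpha,\beta\ge1$ | $(1-z)^2$ |

**Theorem 3.2** *For Pearson references $Z_1,\dots,Z_n$, the following are equivalent:*

(i) *For all $i\ne j$, $Z_j$ is a convex transform of $-Z_i$.*

(ii) *$K$ is convex.*

(iii) *Any admissible demands have a joint distribution satisfying* (4).

*When they hold, so do the hypotheses and conclusions of Theorem 3.1(a).*

For demands that are bounded below, we can also say exactly when the cost can be eliminated.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1(a), let $X_i$ have essential infimum $\ell_i>-\infty$ and essential supremum $u_i$. Then $c^*(U)=0$ if and only if*
$$
\max_i\,(u_i-\ell_i)\le\sum_i(\mu_i-\ell_i). \tag{6}
$$

Wang and Wang (2016) obtained this condition for decreasing densities by a combinatorial induction. Our proofs do not use their theorem.

### 3.1 Constructing an optimal solution

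Throughout this subsection, the hypotheses of Theorem 3.1(a) are in force.

Say that a function $G$ on an interval is *of type $i$* if either $G\equiv0$ or $G=\bar\Phi_i\circ\zeta$, where $\zeta$ is finite, continuous, nondecreasing and concave, with values in $(l_i,r_i]$. When $G\equiv0$, we set $\zeta\equiv r_i$.

**Lemma 3.1** *If each $G_i$ is of type $i$ on an interval $I_i$, then $\{x\in\prod_iI_i:\sum_iG_i(x_i)\le1\}$ is convex.*

*Proof* Let $x,x'$ be in this set, and put $z_i=\zeta_i(x_i)$ and $z_i'=\zeta_i(x_i')$. Both $z$ and $z'$ are limits of points of $K$. To see this, slightly raise the coordinates below $r_i$, and then replace those equal to $r_i$ by nearby points of $(l_i,r_i)$. Hence $\sum_i\bar\Phi_i(\lambda z_i+(1-\lambda)z_i')\le1$ for $0<\lambda<1$. Concavity of the $\zeta_i$ completes the proof. □

This lemma uses only the convexity of $K$. Taking some $G_i\equiv0$ shows that the set $K$ of every subcollection of references is also convex.

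Fix $t$. A *configuration* consists of thresholds $a$ with $L>0$ and functions $G_i$ of type $i$ on the windows $[a_i,b_i]$. Define
$$
s_i=1-G_i(a_i)-\sum_{j\ne i}G_j(b_j),\qquad w=1-\sum_jG_j(b_j). \tag{7}
$$
The configuration is *balanced* if
$$
s_i\ge0\ \text{ for all }i,\qquad\sum_i\int_{a_i}^{b_i}G_i(x)\,dx=L. \tag{8}
$$
In that case, let $\nu_i$ be the measure with an atom $s_i$ at $a_i$ that equals $-dG_i$ on $(a_i,b_i]$. Each $\nu_i$ has mass $w$.

**Proposition 3.1** *For every balanced configuration, some measure on $\{x:x(U)=t\}$ has marginals $\nu_1,\dots,\nu_n$.*

This is the main step, and it is proved in the Appendix. It supplies the part of the optimal distribution on which total demand is constant. The remaining part has the form proposed by Jakobsons et al. (2016).

#### 3.1.1 The case of regular demands

Call admissible demands *regular* if every $\psi_i$ is strictly increasing with range $(\ell_i,\infty)$ for some finite $\ell_i$. Then $G_i$ is continuous, positive, and of type $i$ on $(\ell_i,\infty)$.

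*Proof of Theorem 3.1(a) for regular demands* Regard $s_i$ in (7) as a function of $(a,t)$, and note that $s_i=\partial Q_t/\partial a_i$. Let
$$
N=\{(a,t):a(U)\le t,\ s_i\ge0\text{ for all }i\},
$$
and let $N_t$ be its section at $t$. On $N$ we have $F_i(a_i)>0$, so $a_i>\ell_i$. The set $N$ is closed, and it is convex by Lemma 3.1.

The function $s_i$ is nondecreasing in $t$ and nonincreasing in $a_j$ for $j\ne i$. Thus $N_t$ grows with $t$ and is closed under coordinatewise minima. When nonempty, it has a least element $a(t)$. All $s_i$ vanish at $a(t)$, since otherwise $a_i$ could be lowered.

If $Q_t(a)<t$ for some $a\ge\ell$, then $N_t\ne\emptyset$. Indeed, a minimizer of $Q_t$ over $\{a\ge\ell,\ a(U)\le t\}$ then has $L>0$, so its partial derivatives are nonnegative. Furthermore, for $a\ge\ell$,
$$
Q_t(a)-t\le\sum_i\int_{\ell_i}^{\ell_i+L}G_i(x)\,dx-L<0\qquad\text{when }L\text{ is large}. \tag{9}
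$$
It follows that $a(t)$ is defined on a half-line $[t_0,\infty)$. Its coordinates are nonincreasing, convex and lower semicontinuous, hence continuous. The upper thresholds $b_i(t)$ increase to infinity.

We have $Q_{t_0}(a(t_0))\ge t_0$. Otherwise the strict inequality would persist, with the same $a$, at a level below $t_0$. By (9), there is therefore a level $t^*\ge t_0$ with $Q_{t^*}(a(t^*))=t^*$.

Proposition 3.1 now couples the restrictions of the marginals to the windows $[a_i(t^*),b_i(t^*)]$ so that the total is $t^*$. If $L=0$, these restrictions have no mass and nothing is needed.

For the remaining mass, put $v_j(t)=G_j(b_j(t))$. For each $j$, place the measure $-dv_j(t)$ on the curve
$$
x_j=b_j(t),\qquad x_i=a_i(t)\ \ (i\ne j),\qquad t>t^*. \tag{10}
$$
The total at parameter $t$ equals $t$. Curve $i$ supplies the marginal of $X_i$ above $b_i(t^*)$. The other curves supply it below $a_i(t^*)$, because $\sum_{j\ne i}v_j(t)=F_i(a_i(t))$. This defines $X^*$.

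Fix $t\ge t^*$. A point of this construction with total at most $t$ lies in the windows of level $t$. A point with larger total projects onto a point (10) with total $t$. So equality holds in (2) at $a(t)$. For $t<t^*$, equality holds at any $a$ with $L=0$. This proves (4).

Finally, $w(t)=1-\sum_jv_j(t)=\mathbb P(T^*\le t)$ increases continuously to 1 on $[t^*,\infty)$, and
$$
\mathbb E[T^*\mid T^*\le t]=\sum_iM_i(v_i(t),w(t)).
$$
If $w(t^*)\ge\kappa$, take $t=t^*$. Otherwise take $t$ with $w(t)=\kappa$. In both cases the left side is the quantile average in (1). Thus (3) is tight, which proves (5). □

#### 3.1.2 The general case

*Proof of Theorem 3.1(a)* Choose a nonnegative, strictly increasing convex function $\omega_i$ on $(l_i,r_i)$ that tends to infinity at $r_i$ and has $\mathbb E\omega_i(Z_i)<\infty$. If $r_i=\infty$, take $\log(1+e^z)$. Otherwise add to this $\sum_m(z-z_m)_+/(r_i-z_m)$, where $\bar\Phi_i(z_m)=2^{-m}$.

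The transforms $\psi_i^k=\max(\psi_i,-k)+\omega_i/k$ are regular, and $\psi_i^k(Z_i)\to\psi_i(Z_i)$ in $L^1$. Their optimal distributions are images of couplings of the references. Along a subsequence, these couplings converge weakly to a coupling $Z^*$. Put $X_i^*=\psi_i(Z_i^*)$.

The optimal totals $T^k$ converge in distribution to $T^*$ and are uniformly integrable. The quantities $Q_t(a)$ converge uniformly in $a$, and the $M_i$ converge uniformly on $\mathcal W(U)$. Hence (4) and (5) pass to the limit. □

*Proof of Corollary 3.1* By (1), $c^*(U)=0$ exactly when $T^*$ is constant. In that case $X_j^*\le\mu(U)-\sum_{i\ne j}\ell_i$, which gives (6).

Conversely, assume (6). For $\epsilon>0$, take $t=\mu(U)+n\epsilon$ and $a_i=\ell_i+\epsilon$, so that $b_j\ge u_j+\epsilon$. For the regular approximations, $G_j^k(b_j)\to0$, while $\liminf F_i^k(a_i)>0$. For large $k$, we therefore have $a\in N_t$ and $t>\mathbb ET^k\ge t_k^*$. Since $a(t)\le a$,
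$$
\mathbb P(T^k>t)\le\sum_jG_j^k(b_j)\to0 .
$$
Thus $T^*\le\mu(U)+n\epsilon$ for every $\epsilon>0$, and $T^*$ is constant. □

### 3.2 Necessity and verification of the criterion

**Lemma 3.2** *The set $K$ is convex if and only if*
$$
\sum_i\varphi_i'(y_i)\xi_i^2\le0\quad\text{whenever}\quad y\in K,\quad\sum_i\bar\Phi_i(y_i)=1,\quad\sum_i\varphi_i(y_i)\xi_i=0. \tag{11}
$$

*Proof* Near such a point $y$, the set $K$ is the epigraph of a $C^2$ function of $z_1,\dots,z_{n-1}$. Its Hessian form is $-\sum_i\varphi_i'\xi_i^2/\varphi_n$. So (11) is equivalent to local convexity.

A closed, connected, locally convex subset of $\mathbb R^n$ is convex (Tietze 1928). Apply this to the intersections of $K$ with compact boxes in $\prod_i(l_i,r_i)$. They are connected because raising a coordinate preserves membership in $K$. □

*Proof of Theorem 3.1(b)* Take $y$ and $\xi$ violating (11). With $k_i=\varphi_i'(y_i)/\varphi_i(y_i)^2$ and $x_i=\varphi_i(y_i)\xi_i$, we have $\sum x_i=0$ and $\sum k_ix_i^2>0$. Relabel so that $k_1>0$.

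We may arrange that $x_1>0>x_j$ for all $j\ge2$. If some other $k_j\ge0$, perturb the vector with $x_1=1$, $x_j=-1$ and zeros elsewhere. Otherwise normalize $x_1=1$. The quadratic form is then maximized by taking the $-x_j$ proportional to $1/|k_j|$.

The function
$$
R(x)=1-\sum_i\bar\Phi_i\big(y_i+(x-1)\xi_i\big)
$$
has $R(1)=R'(1)=0<R''(1)$. Scale $\xi$ down so that $R''>0$ on $[0,4]$, and then lower $y_1$ slightly. Now $R$ is negative on an interval $(c,c')$ with $0<c<c'<2$, and positive on $[0,c)\cup(c',4]$. Take $t=4$ and
$$
X_1=\big(1+(Z_1-y_1)/\xi_1\big)_+,\qquad X_j=\big(3+(Z_j-y_j)/|\xi_j|\big)_+\quad(j\ge2).
$$
Then $R(x)=F_1(x)-\sum_{j\ge2}G_j(4-x)$ on $[0,4]$.

Raising a negative $a_i$ until $a_i=0$ or $L=0$ does not increase $Q_4(a)$, and $Q_4(a)=4$ when $L=0$. For $a\ge0$, each $a_j$ with $j\ge2$ is at most $4-b_1$, so $Q_4(a)\ge4-\int_{a_1}^{b_1}R$. The sign pattern of $R$ therefore gives
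$$
\inf_aQ_4(a)>4-\int_0^4R_+ .
$$

On the other hand, let $g(x)$ be the length of $([0,4-c']\cup[4-c,4])\cap(-\infty,x]$. This function is nondecreasing and 1-Lipschitz. Because the first piece is the longer one, no interval of length $x$ meets the two pieces in total length more than $g(x)$. So $g$ is subadditive on $[0,\infty)$, and
$$
(4-T)_+\ge g(4-X_1)-\sum_{j\ge2}g(X_j).
$$
The right side has expectation $\int_0^4R_+$. Hence every joint distribution has $\mathbb E\min(T,4)\le4-\int_0^4R_+$. □

*Proof of Theorem 3.2* The implication (iii)⇒(ii) is Theorem 3.1(b).

For a pair $i,j$, the set $K$ is the epigraph of $\Phi_j^{-1}\circ\bar\Phi_i$. It is convex exactly when $Z_j$ is a convex transform of $-Z_i$. Thus (ii)⇒(i) follows from Lemma 3.1.

To prove (i)⇒(ii), put $e_j=-\bar\Phi_j\varphi_j'/\varphi_j^2$. We first show that $e_j$ is nondecreasing to the right of the mode. A nonuniform Pearson reference with mode $m$ satisfies $\varphi'/\varphi=-(z-m)/P(z)$. Here $P$ has degree at most two, $P(m)\ge0$, and the coefficient of $z^2$ is some $q<1$. For $z>m$, the function $V=P\varphi/(z-m)$ tends to zero at $r$, and
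$$
V'=-\varphi\,\Big(1-q+\frac{P(m)}{(z-m)^2}\Big).
$$
So $1/e=V/\bar\Phi$ is the mean, given $Z>z$, of a positive nonincreasing function of $Z$. This proves the claim.

Now take $y$ and $\xi$ as in (11). If all $\varphi_i'(y_i)\le0$, there is nothing to prove. Otherwise, say $\varphi_1'(y_1)>0$, and put
$$
v_j=\bar\Phi_j(y_j),\qquad u=\Phi_1(y_1)=\sum_{j\ge2}v_j,\qquad E=u\,\varphi_1'(y_1)/\varphi_1(y_1)^2>0 .
$$
Define $y_j'\le y_j$ by $\bar\Phi_j(y_j')=u$. Condition (11) for the pair $1,j$ gives $e_j(y_j')\ge E$. Hence $y_j'$ lies to the right of the mode, and $e_j(y_j)\ge E$. With $x_i=\varphi_i(y_i)\xi_i$, the Cauchy–Schwarz inequality yields
$$
\sum_i\varphi_i'(y_i)\xi_i^2\le E\Big(\frac{x_1^2}{u}-\sum_{j\ge2}\frac{x_j^2}{v_j}\Big)\le0 .
$$

It remains to prove (ii)⇒(iii). The Assumption is preserved by increasing affine maps. So Table 1 verifies it for all Pearson references except those with $l=-\infty$ and $r<\infty$. By (i), if $l_i=-\infty$, then $r_j=\infty$ for every $j\ne i$. There is thus at most one exception, and Theorem 3.1(a) applies. □

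### 3.3 Examples

Condition (i) holds whenever all outlets share one symmetric Pearson reference. Each of the following classes is therefore covered, with parameters that may vary between outlets.

- **Uniform reference:** all nonincreasing densities with finite mean.
- **Normal reference:** normal, censored normal, lognormal and gamma demands, in any combination. For the gamma case, see van Zwet (1964).
- **Student reference:** Student demands with a common number of degrees of freedom greater than one, and their integrable convex transforms.

Beta references may differ between outlets. Arab et al. (2021) proved that $\mathrm{Beta}(\alpha',\beta')$ is a convex transform of $\mathrm{Beta}(\alpha,\beta)$ if and only if $\alpha'\le\alpha$ and $\beta'\ge\beta$. For parameters at least one, the criterion thus becomes
$$
\alpha_i\le\beta_j\qquad\text{for all }i\ne j .
$$
One outlet may be left-skewed. For instance, by Corollary 3.1, one $\mathrm{Beta}(3,2)$ and two $\mathrm{Beta}(2,8)$ demands can have total exactly 1.

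Next, give six outlets $\mathrm{Beta}(2,4)$ demands on $[0,d_i]$, with scales taken from the examples of Burer and Dror. For $d=(6,5,4,3,2,1)$, condition (6) holds and the optimal cost is zero. For $d=(15,5,4,3,2,1)$ it fails, although normal demands with the same standard deviations can reach cost zero.

### 3.4 Some comments on managerial decision making

For regular demands, the optimal pattern has two regimes. In the first, every demand stays in its window and the total is constant. In the second, exactly one outlet is above its window and all others are below theirs.

The same pattern is optimal for all holding and penalty costs. Its thresholds $a(t)$ solve a convex program in $n$ variables: minimize $a(U)$ over $N_t$.

## 4 Fair allocations under optimized dependence

**Theorem 4.1** *Under the hypotheses of Theorem 3.1(a), let $(v^*,w^*)$ attain the maximum in* (5). *Then*
$$
\pi_i=p\big(\mu_i-M_i(v_i^*,w^*)\big),\qquad i\in U,
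$$
*is in the core of $c^*$ and in the core of $c_{X^*}$. Every subgame of $c^*$ also has a nonempty core.*

*Proof* By (5), $\pi(U)=c^*(U)=c_{X^*}(U)$. Restricting $v^*$ to $S$ gives an element of $\mathcal W(S)$. So (3) yields $\pi(S)\le c^*(S)\le c_{X^*}(S)$. By Lemma 3.1, the hypotheses pass to every subcollection of at least two outlets. □

Each outlet pays for the difference between its overall mean and its mean over a range of quantiles. The rule is analogous to the allocation of Montrucchio and Scarsini (2007) for fixed dependence. Exactness of (5) is what makes it stable when a coalition can also change its dependence.

## 5 Summary

For convex transforms of Pearson references, we have determined exactly when the threshold bound (2) describes the best achievable sales for the whole class. The answer is a pairwise comparison of skewness. It yields the smallest total demand in convex order, the optimal cost, and a core allocation.

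Two questions remain open. We do not know whether the Assumption can be removed from Theorem 3.1(a). A common logistic reference, for example, has convex $K$ but violates it. Also, Proposition 3.1 is an existence result, and a method for sampling the constant-total regime would be useful.

## Appendix: Proof of Proposition 3.1

We use the duality of Strassen (1965) and minimize a violated dual inequality over balanced configurations. The perturbation in Lemma A.3 is an infinitesimal splitting of the marginals, in the spirit of stochastic localization (Eldan 2013).

Suppose that the proposition fails for a balanced configuration with thresholds $a^0$ and window length $L^0$. Let $\Delta=\{x\ge a^0:x(U)=t\}$. The tuples of marginals of finite nonnegative measures on the compact set $\Delta$ form a weakly closed convex cone. By separation, there are continuous $f_i$ with $\sum_if_i(x_i)\ge0$ on $\Delta$ such that
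$$
J=\sum_i\int f_i\,d\nu_i
$$
is negative at the given configuration. After adding a small constant, approximating and rescaling, we may assume that the $f_i$ are polynomials and
$$
\sum_if_i(x_i)\ge1\qquad\text{on }\Delta. \tag{12}
$$
Let $C\ge1$ bound all $|f_i'|$ on the initial windows. For any balanced configuration, integration by parts gives
$$
J=w\sum_if_i(a_i)+\sum_i\int_{a_i}^{b_i}f_i'(x)\big(G_i(x)-G_i(b_i)\big)\,dx. \tag{13}
$$

Choose $\varepsilon\in(0,1)$ so small that
$$
\Psi=J+\varepsilon L+\varepsilon\sum_i\int_{a_i}^{b_i}G_i(1-G_i)\,dx
$$
is negative at the initial configuration. Choose $0<\delta<\varepsilon/(2C+1)$ such that initially $G_i(a_i)\le1-\delta$ for all $i$. Put $L_0=\min\{L^0,1/(nC)\}$.

Let $\mathcal C$ be the set of balanced configurations, at the same level $t$, with
$$
a\ge a^0,\qquad L\ge L_0,\qquad G_i(a_i)\le1-\delta\ \text{ for all }i.
$$
Their windows lie inside the initial ones. Call an index $i$ *tight* if $s_i=0$ or $G_i(a_i)=1-\delta$. A tight index has $s_i\le\delta$.

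The proposition follows because the next three statements are incompatible.

**Lemma A.1** *The function $\Psi$ attains its minimum on $\mathcal C$, and $L>L_0$ at every minimizer.*

**Lemma A.2** *A minimizer has no tight index.*

**Lemma A.3** *A minimizer has a tight index.*

### A.1 Proof of Lemma A.1

Take a minimizing sequence and rescale its windows to $[0,1]$. Pass to a subsequence along which $a$ converges and, by Helly's theorem, each $\zeta_i$ converges pointwise in $[\Phi_i^{-1}(\delta),r_i]$.

Each limit is nondecreasing and concave. On $(0,1]$ it is therefore either identically $+\infty$, or finite and continuous. Redefine its value at 0 as its right limit. This can only lower $G_i(a_i)$, so the constraints of $\mathcal C$ still hold. By (13) and bounded convergence, the limit is a minimizer.

If $L=L_0$, every point in the product of the windows is within $L_0$ of a point of $\Delta$ in each coordinate. By (12), $\sum_if_i\ge1-nCL_0\ge0$ on this product. The $\nu_i$ have equal mass, so $J\ge0$. This contradicts $\Psi<0$. □

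### A.2 Proof of Lemma A.2

Suppose that the set $A$ of tight indices is nonempty. We shrink the windows and then restore balance.

*Step 1: a feasible direction.* For $\xi\ge0$ supported on $A$ with $\xi(U)\le L$, replace $a$ by $a+\xi$ and restrict each $G_i$ to its new window. Let $s_i(\xi)$ be the resulting values of (7), and put
$$
B(\xi)=\sum_i\int_{a_i+\xi_i}^{b_i+\xi_i-\xi(U)}G_i\,dx-\big(L-\xi(U)\big).
$$
Then $\partial B/\partial\xi_i=s_i(\xi)$, and $B$ vanishes both at $\xi=0$ and where $\xi(U)=L$. By Lemma 3.1, each set $\{\xi:s_i(\xi)\ge0\}$ is convex, and it contains 0.

We claim that some $\xi\ne0$ has $s_i(\xi)\ge0$ for all $i\in A$. Suppose not. For $0<\tau\le L$, let $m(\tau)$ be the minimum of $B$ subject to $\xi(U)=\tau$.

Let $\xi$ be a minimizer for some $\tau<L$. Every $i$ with $\xi_i>0$ satisfies $s_i(\xi)=\min_{j\in A}s_j(\xi)<0$. By convexity, these $s_i$ remain negative along the ray beyond $\xi$, so $B$ strictly decreases there. Thus $m$ is strictly decreasing on $(0,L]$. This contradicts $m(0+)=m(L)=0$ and proves the claim.

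Normalize the direction so that $\xi(U)=1$. For small $\tau>0$, all $s_i(\tau\xi)\ge0$. This follows from convexity for $i\in A$ and from continuity for $i\notin A$. Since $\xi$ is supported on tight indices,
$$
0\le B(\tau\xi)\le\delta\tau+o(\tau). \tag{14}
$$

*Step 2: the effect on $J$.* Let primes denote the configuration at $\tau\xi$. The measure $\nu_i'$ arises from $\nu_i$ by three operations: move the mass in $[a_i,a_i']$ to $a_i'$, delete the mass in $(b_i',b_i]$, and delete the amount $\sum_{j\ne i}\nu_j((b_j',b_j])$ at $a_i'$. Therefore
$$
J'-J=\sum_i\int_{[a_i,a_i']}\big(f_i(a_i')-f_i\big)\,d\nu_i-\sum_j\int_{(b_j',b_j]}\Big(f_j+\sum_{i\ne j}f_i(a_i')\Big)\,d\nu_j .
$$
By (12), the integrands in the second sum are at least $1-C\tau$, which is positive for small $\tau$. Only tight indices contribute to the first sum. Hence $J'-J\le C\delta\tau+o(\tau)$.

*Step 3: restoring balance.* If $w'=0$, the inequalities $s_i'\ge0$ force every $G_i$ to be constant on its new window. Then $B(\tau\xi)=0$, and balance already holds.

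If $w'>0$, replace each $G_i(x)$ by
$$
G_i\big(\min\{a_i'+\lambda(x-a_i'),\,b_i'\}\big),\qquad\lambda\ge1 .
$$
This preserves the type and both endpoint values, and it lowers $G_i$ pointwise. As $\lambda\to\infty$, the sum of the integrals decreases continuously to $L'(1-w')<L'$. So some $\lambda$ restores (8).

The total $L^1$ change in the $G_i$ is $B(\tau\xi)$. By (13), this operation raises $\Psi$ by at most $(C+1)B(\tau\xi)$.

The resulting configuration is in $\mathcal C$ for small $\tau$. Shrinking the windows lowered $L$ by $\tau$ and did not increase the last term of $\Psi$. By (14), the total change in $\Psi$ is at most
$$
\big((2C+1)\delta-\varepsilon\big)\tau+o(\tau)<0 .
$$
This contradicts minimality. □

### A.3 Proof of Lemma A.3

Suppose that no index is tight. Then at least three of the $G_i$ are not identically zero. To see this, suppose that all except $G_i$ and $G_j$ vanish. By Lemma 3.1,
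$$
G_i(a_i+x)+G_j(b_j-x)\le1\qquad(0\le x\le L).
$$
The inequality is strict near $x=0$ because $s_i>0$. Integration contradicts (8).

We can therefore choose two indices, say 1 and 2, that have $G_i\not\equiv0$ and whose references satisfy the Assumption. Keep $a$ and all other $G_i$ fixed.

*Step 1: perturbations.* Fix $i\in\{1,2\}$ and drop the index. Let $\gamma=D\varphi'/\varphi$, with $\gamma(r)=0$ if $r<\infty$. Let $H$ be the space of all affine functions if $r=\infty$, and the space of multiples of $r-z$ otherwise. We can write $D=\eta_1^2+\eta_2^2$ with $\eta_1,\eta_2\in H$.

For small $\eta\in H$ and $\theta\in\mathbb R$, define
$$
\chi(z)=z+\eta(z)-\theta\gamma(z),\qquad G^{\eta,\theta}=\bar\Phi\circ\chi\circ\zeta .
$$
The convex function $\gamma$ is Lipschitz on the compact range of $\zeta$. When this range includes $r$, we use $|\gamma(z)|=O(r-z)$. So $\chi$ is increasing on this range and maps it into $(l,r]$.

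For $\theta\ge0$, the map $\chi$ is also concave, and $G^{\eta,\theta}$ is of type $i$. Since no index is tight, the only constraints on small perturbations are $\theta\ge0$ and the equation in (8).

The function $G^{\eta,\theta}(x)$ is $C^2$ in $(\eta,\theta)$, with derivatives bounded uniformly in $x$. This is clear if $r=\infty$. If $r<\infty$, then $r-\chi(z)$ equals $r-z$ times a factor near 1 that is affine in the parameters, with bounded coefficients. The claim follows because $(r-z)\varphi$ and $(r-z)^2\varphi'$ are bounded near $r$.

Let $\mathcal D=\partial_{\eta_1}^2+\partial_{\eta_2}^2+\partial_\theta$, evaluated at $(\eta,\theta)=0$. Where $\zeta(x)<r$,
$$
\mathcal DG=(-D\varphi'+\gamma\varphi)\circ\zeta=0,\qquad
\mathcal D\big[G(1-G)\big]=-2(D\varphi^2)\circ\zeta<0. \tag{15}
$$
Where $\zeta(x)=r$, both expressions vanish.

*Step 2: optimality conditions.* The equation in (8) has a nonzero derivative in the direction $\eta=1$ if $r=\infty$, and in the direction $\eta=r-z$ otherwise. The first- and second-order necessary conditions therefore hold with a unique multiplier $\lambda$.

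By (7) and (13), $J$ is affine and separable in the $G_i$. Hence the Lagrangian has the form
$$
\Psi-\lambda\sum_i\int_{a_i}^{b_i}G_i\,dx=\mathcal L_1+\mathcal L_2+\text{constant},
$$
where $\mathcal L_i$ depends only on the parameters of index $i$.

By (15), $\mathcal D$ annihilates the part of $\mathcal L_i$ that is affine in $G_i$. Since $G_i\not\equiv0$, the term $\varepsilon\int G_i(1-G_i)$ gives $\mathcal D\mathcal L_i<0$. The first-order condition gives $\partial_\theta\mathcal L_i\ge0$. So each of $\mathcal L_1$ and $\mathcal L_2$ has a negative second derivative in some direction $\eta$.

The Hessian of the Lagrangian is negative definite on the plane spanned by these two directions. That plane contains a nonzero vector tangent to the single equality constraint. This contradicts the second-order necessary condition. □
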